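# Learning the Transform Online Attains the Joint Optimum of Quantization-Aware Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear regression with a fixed pre-quantization transform, SGD with straight-through gradients is known to approach a loss floor at rate $O(1/K)$. This floor contains a bias term, and the transform recommended by the analysis depends on the unknown regression target. We analyze training in which the transform is recomputed from the current weights, with both weights and activations quantized. After adding one weight-decay term, the loss converges to its infimum over weights and transforms jointly. The rate is $O(1/K)$ when the optimal weights have full-rank blocks. In general, for every $r\in[K^{-1/2},1]$, the damping can be set so that the average excess loss during training is $O(r)$ and that of the exported model is $O(1/(Kr))$. We prove that this trade-off is optimal in the worst case among all learners that observe quantized activations and labels.

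## 1 Introduction

Quantization-aware training (QAT) runs the forward pass in low precision and updates full-precision master weights with the straight-through estimator (STE) (Bengio et al., 2013). Its accuracy depends on the basis in which the operands are rounded. TWIST (Anonymous, 2027) chooses this basis by periodically recomputing the WUSH transform of Chen et al. (2026).

The main theorem for TWIST, Theorem E.8 of Anonymous (2027), concerns linear regression with quantized loss $J(W,T)$. For a *fixed* transform $T$, it gives
$$\mathbb E J(W_K,T)=\sigma^2+\Delta_{\rm FQ}(T)+\Delta_{\rm STE}(T)+O(1/K).\tag{1}$$
Here $\sigma^2$ is the full-precision minimum, $\sigma^2+\Delta_{\rm FQ}(T)=\min_WJ(W,T)$, and $\Delta_{\rm STE}(T)$ is the cost of the STE bias. The WUSH transform of the true regression matrix minimizes an upper bound on the two residuals.

This leaves the stated objective of that paper, $J^\star=\inf_{W,T}J(W,T)$, out of reach. The transform is not learned, and choosing it requires the regression target. Moreover, if the weights are quantized and the target is nonzero, the floor in (1) exceeds $J^\star$ for every $T$.

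**Contribution.** We show that SGD–STE with online WUSH refreshes and a weight-decay correction converges to $J^\star$, and we determine the optimal rates. The main obstacle is that the optimal weights may be rank-deficient even when the target is not. The transforms then degenerate, and the variance of the STE gradient is no longer uniformly bounded. We handle this by keeping the damping at least proportional to the step size.

**Results.**

- *Online refreshes.* The corrected method converges to $J^\star$, at rate $O(1/K)$ when the optimal weights have full-rank blocks. We also identify the exact limit of the uncorrected method.
- *Export.* With constant damping and a final convex solve, the exported model has loss $J^\star+O(1/K)$ with no rank condition.
- *Lower bound.* In the worst case, the average training excess is $\Omega(K^{-1/2})$, and its product with the exported excess is $\Omega(1/K)$. Our upper bounds match both.

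## 2 Related work

**Transforms for a fixed model.** Chen et al. (2026) derive the optimal block transform for given weights. Sao et al. (2026) prove a related nuclear-norm bound for dithered quantization of a given matrix product.

**Convergence of QAT.** The closest result is (1). Theorem E.10 of the same paper permits refreshes and nonlinear models, but it quantizes only the weights and bounds the floor without identifying it. RoSTE (Wei et al., 2025) adapts its rotation, but holds it fixed in the convergence theorem. Zhang et al. (2025) bound the risk of quantized SGD for regression, Counathe et al. (2026) bound the QAT loss by a reconstruction error, and Eamaz (2027) studies the STE under deterministic rounding. To our knowledge, no earlier result gives convergence to the joint optimum over weights and transforms.

**Nuclear norms and reweighting.** Optimizing a factorization under multiplicative noise produces a squared nuclear norm, as is known from dropout (Cavazza et al., 2018; Mianjy et al., 2018). Our mean dynamics resemble the alternating method of Argyriou et al. (2008) and iteratively reweighted least squares (Mohan & Fazel, 2012; Kümmerle et al., 2026). In QAT, the reweighting also controls the gradient noise.

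**Learning with controlled noise.** Correcting a gradient with a known noise covariance appears in Cesa-Bianchi et al. (2011). Richman & Mannor (2016) study a diagonal analogue of our problem, in which a noise budget is divided among the features. Merlis et al. (2025) let the learner pay to reduce the noise. Our lower bound uses the principle that a nearly optimal action can be nearly uninformative, familiar from dynamic pricing (Broder & Rusmevichientong, 2012) and linear control (Simchowitz & Foster, 2020).

## 3 Methodology

### 3.1 Background on quantized regression

We use the model of Anonymous (2027). Unmarked norms are Frobenius norms, $\|\cdot\|_*$ is the nuclear norm, and $\|U\|_S=\|US^{1/2}\|$.

A batch $(X,Y)$ has independent rows drawn from $y=W_*x+\varepsilon$, where $W_*\in\mathbb R^{d_{\rm out}\times d}$ and $\mathbb E[\varepsilon\mid x]=0$. Let $\Sigma=\mathbb E[X^\top X]$, with $\mu I\preceq\Sigma\preceq\beta I$ and $\mu>0$. The full-precision loss is $L(W)=\|W-W_*\|_\Sigma^2+\sigma^2$.

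The quantizers are $q_A(M)=M+\Xi_A\odot M$ for $A\in\{X,W\}$. The noise entries are independent and centered, have fixed laws with variance $\sigma_A^2$, and are independent of the data. Put $c_q=\sigma_X^2+\sigma_W^2+\sigma_X^2\sigma_W^2$, and assume $c_q>0$.

**Assumption 1 (Moments).** The input $x$ and the entries of $\Xi_X$ have finite fourth moments, and $\mathbb E[(1+\|x\|^2)\|\varepsilon\|^2]<\infty$.

These are the sufficient conditions given for (1) in its original proof.

A *transform* is an invertible block-diagonal matrix with blocks $B$ of size $g$. Taking $g=d$ allows every invertible matrix. We write $W_B$ for a column block of $W$ and $S_B$ for a diagonal block of $S$. The prediction and the STE gradient are
$$\widehat Y=q_X(XT^{-1})\,q_W(WT^\top)^\top,\qquad G=2(\widehat Y-Y)^\top\widehat X,\qquad \widehat X=q_X(XT^{-1})\,T.$$
Define
$$P(T,S)=T^\top{\rm Diag}(T^{-\top}ST^{-1})T,\qquad P_T=P(T,\Sigma),\qquad \phi(W,T)=\|W\|_{P_T}^2.$$
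Since $\mathbb E[q_A(M)^\top q_A(M)]=M^\top M+\sigma_A^2{\rm Diag}(M^\top M)$, one has (Anonymous, 2027, Eqs. 13–18)
$$J(W,T):=\mathbb E\|\widehat Y-Y\|^2=L(W)+c_q\phi(W,T),\qquad \mathbb EG=\nabla L(W)+2\sigma_X^2WP_T.\tag{2}$$

For $\lambda\in(0,1]$ and $S\succ0$, the transform $T={\rm WUSH}_\lambda(W,S)$ is given blockwise by
$$M_B=W_B^\top W_B+\frac\lambda g\|W_B\|^2I,\quad R_B=(S_B^{1/2}M_BS_B^{1/2})^{1/2}=O\Lambda O^\top,\quad T_B=H\Lambda^{-1/2}O^\top S_B^{1/2}.\tag{3}$$
We set $M_B=I$ if $W_B=0$. Here $O\Lambda O^\top$ is an eigendecomposition, and $H$ is an orthogonal matrix for which $H\Lambda H^\top$ has constant diagonal. A normalized Hadamard matrix works, and a suitable $H$ exists for every $g$ (Anonymous, 2027, Remark E.4). Any measurable choice of $O$ and $H$ is allowed, so successive bases need not be aligned.

### 3.2 Our approach: online refreshes with scheduled damping

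Fix a refresh interval $\tau\ge1$ and a deterministic $W_0$. Round $k\ge1$ consists of the steps $(k-1)\tau\le t<k\tau$ and starts at $V_k:=W_{(k-1)\tau}$. Each step uses a fresh batch and fresh noise:
$$\boxed{T_t={\rm WUSH}_{\lambda_k}(V_k,S_k),\qquad W_{t+1}=W_t-\frac{\alpha_k}{\tau}\Big(G_t+2(\kappa-\sigma_X^2)\,W_tP(T_t,S_k)\Big).}\tag{4}$$
The schedules are
$$\alpha_k=\frac{\gamma}{k+k_0},\qquad \lambda_k=\max\{\lambda_\infty,1/k\},$$
with $\gamma\ge2/\mu$, $k_0\ge1$ and $\lambda_\infty\in[0,1]$.

The parameter $\kappa$ lies in $[\sigma_X^2,c_q]$. The choice $\kappa=\sigma_X^2$ is plain SGD–STE, and we call $\kappa=c_q$ the *corrected* method. Each block of $P(T_t,S_k)$ is a multiple of $T_B^\top T_B$, so the correction is a weight-decay penalty on the transformed weights. The matrices $S_k$ estimate $\Sigma$.

**Assumption 2 (Calibration).** The sequence $(S_k)$ is independent of the training batches and the quantization noise, and $\mu I\preceq S_k\preceq\beta I$. The errors $e_k=\|S_k-\Sigma\|/\mu$ satisfy $\mathbb Ee_k^4=O(k^{-2})$.

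The population choice $S_k=\Sigma$ qualifies. If $\Sigma$ is unknown, draw five unlabeled batches per round and keep five running averages of $X^\top X$. Take their entrywise median and clip its eigenvalues to $[\mu,\beta]$. By Chebyshev's inequality, an entry of the median errs by more than $u$ with probability $O((ku^2)^{-3})$. Integrating gives the required fourth moment, and clipping does not increase the error.

### 3.3 Theoretical guarantees

Define
$$N(W)=\frac1g\sum_B\|W_B\Sigma_B^{1/2}\|_*^2,\qquad \Phi_\kappa=L+\kappa N,\qquad W^\kappa=\arg\min\Phi_\kappa.$$
Write $\Phi=\Phi_{c_q}$, $W^{\rm opt}=W^{c_q}$, and $r_K=\max\{\lambda_\infty,1/K\}^{1/2}$. Appendix A proves the following.

1. The **joint optimum** is $J^\star=\Phi(W^{\rm opt})$. If $\sigma_W>0$ and $W_*\ne0$, it lies strictly below the floor in (1) for every transform (Proposition A.2).
2. With $\lambda_\infty=0$, **online training** converges to $W^\kappa$, and its loss converges to $\Phi(W^\kappa)$. For every $\lambda_\infty$, the corrected method has average excess $O(r_K)$ over $J^\star$. If $\lambda_\infty=0$ and $W^{\rm opt}$ has full-rank blocks, its last iterate has excess $O(1/K)$ (Theorem A.5).
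3. The **exported model** has excess $O(1/(Kr_K))$ on every instance (Theorem A.6).
4. The **trade-off** between $r_K$ and $1/(Kr_K)$ is minimax optimal in its dependence on $K$ and $r_K$ (Theorem A.7).

## 4 Conclusion

In the regression model of TWIST, the transform can be learned together with the weights, and the joint optimum is reached at optimal rates. Damping acts as exploration: it retains information about input directions that the best transform would discard.

The results are limited to linear regression and multiplicative noise, and the constants are not optimized. Unlike the TWIST implementation, (4) never freezes the transform and uses a consistent estimate of the activation moment. For rank-deficient optima, our bound on the last training iterate carries an extra logarithm, which we have not removed.

## A Theoretical Analysis

Assumptions 1 and 2 hold throughout. Constants $C$ may depend on the dimensions, the bounds in these assumptions, $\mu,\beta,\tau,\gamma,k_0$, and upper bounds on $\|W_0\|$ and $\|W_*\|$. They do not depend on time or on the damping.

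### A.1 Damped WUSH as an approximate subgradient

Let $a_i$ and $f_i$ be the columns of $T^\top$ and $T^{-1}$, and put $s_i=\|\Sigma^{1/2}f_i\|$. Then
$$P_T=\sum_is_i^2a_ia_i^\top,\qquad \phi(W,T)=\sum_is_i^2\|Wa_i\|^2\ge N(W).\tag{5}$$
The inequality is Remark E.2 of Anonymous (2027). Within one block, $W\Sigma^{1/2}=\sum_i(Wa_i)(\Sigma^{1/2}f_i)^\top$, and one applies the triangle inequality and Cauchy–Schwarz.

Let $\Pi_\lambda(W)$ denote $P_T$ for $T={\rm WUSH}_\lambda(W,\Sigma)$.

**Lemma A.1 (Damping and calibration errors).** *Let $\lambda\in(0,1]$, $\mu I\preceq S\preceq\beta I$, and $e=\|S-\Sigma\|/\mu$. Put $T={\rm WUSH}_\lambda(W,S)$, $\Pi=\Pi_\lambda(W)$ and $p=1+\|\Pi\|_{\rm op}$. Then:*

(a) *$p\le C\lambda^{-1/2}$ and $\|W\Pi\|\le C\|W\|$.*

(b) *$2\langle W\Pi,W-U\rangle\ge N(W)-N(U)-2\lambda p\|W\|^2$ for every $U$.*

(c) *Each $P\in\{P(T,S),P_T\}$ satisfies $P\preceq C\Pi$ and $\|W(P-\Pi)\|^2\le Ce^2p\|W\|^2$.*

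(d) *$0\le\phi(W,T)-N(W)\le C(\lambda p+e^2)\|W\|^2$.*

*Proof.* It suffices to treat one block, and we drop its subscript. From (3), $TMT^\top=T^{-\top}ST^{-1}=H\Lambda H^\top$. Hence $\Gamma(S):=T^\top T$ is the positive definite solution of $\Gamma M\Gamma=S$, and
$$\Gamma(S)=S^{1/2}R^{-1}S^{1/2}=M^{-1/2}(M^{1/2}SM^{1/2})^{1/2}M^{-1/2},\qquad P(T,S)=\frac{{\rm tr}(M\Gamma(S))}{g}\,\Gamma(S).\tag{6}$$
If $W=0$, then $M=I$. The claims are then immediate, except for $P\preceq C\Pi$, whose proof below applies to every $M\succ0$. So assume $W\ne0$.

*Damping.* Put $A=W\Sigma^{1/2}$, $\nu=\lambda\|W\|^2/g$, and $R_0=(A^\top A+\nu\Sigma)^{1/2}$. By (6),
$$\Pi=\frac{{\rm tr}R_0}{g}\,\Sigma^{1/2}R_0^{-1}\Sigma^{1/2}.$$
We have ${\rm tr}R_0\le C\|W\|$, $R_0\succeq\sqrt{\nu\mu}\,I$, and $\|AR_0^{-1}\|_{\rm op}\le1$. These give (a).

Let $\bar N=({\rm tr}R_0)^2/g$. Duality of the nuclear and operator norms gives
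$$\|A\|_*\ge\langle AR_0^{-1},A\rangle={\rm tr}R_0-\nu\,{\rm tr}(R_0^{-1}\Sigma).$$
Using $u^2-v^2\le2u(u-v)$, we obtain
$$\bar N-N(W)\le2\nu\,{\rm tr}\,\Pi\le2\lambda p\|W\|^2.\tag{7}$$
The same duality gives $2\langle W\Pi,U\rangle\le2\sqrt{\bar NN(U)}\le\bar N+N(U)$. Also $\langle W\Pi,W\rangle\ge N(W)$ by (5). Together with (7), this proves (b).

*Calibration.* Say that $P$ is within a factor $z$ of $P'$ if $z^{-1}P'\preceq P\preceq zP'$. Thus $S$ is within $1+e$ of $\Sigma$. The square root is operator monotone, so (6) shows that $\Gamma(S)$ is within $\sqrt{1+e}$ of $\Gamma_0:=\Gamma(\Sigma)$. It follows that $P(T,S)$ is within $1+e$ of $\Pi$. The map $P(T,\cdot)$ is linear and order preserving, so $P_T$ is within $(1+e)^2$ of $\Pi$.

Since $e\le C$, both matrices have the form $\Pi^{1/2}(I+E)\Pi^{1/2}$ with $\|E\|_{\rm op}\le Ce$. By (a), $\|W\|_\Pi^2\le C\|W\|^2$, and (c) follows.

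*Loss of the calibrated transform.* Write $\Gamma(S)=\Gamma_0^{1/2}Z\Gamma_0^{1/2}$ and $M_0=\Gamma_0^{1/2}M\Gamma_0^{1/2}=\Gamma_0^{-1/2}\Sigma\Gamma_0^{-1/2}$. Then ${\rm tr}M_0={\rm tr}R_0$, and $Z$ is within $\sqrt{1+e}$ of $I$. Since $TMT^\top$ has constant diagonal,
$$\phi(W,T)\le{\rm tr}(MP_T)=\frac{{\rm tr}(M_0Z)\,{\rm tr}(M_0Z^{-1})}{g}\le\frac1g\Big[{\rm tr}\Big(M_0\frac{Z+Z^{-1}}2\Big)\Big]^2\le(1+e^2)\bar N.$$
Now (5) and (7) give (d). ∎

### A.2 The joint optimum

Since $N$ is convex,
$$\Phi_\kappa(W)-\Phi_\kappa(W^\kappa)\ge\|W-W^\kappa\|_\Sigma^2.\tag{8}$$
Comparing $\Phi_\kappa(W^\kappa)$ with $\Phi_\kappa(0)$ also gives $\|W^\kappa\|\le C$.

**Proposition A.2 (Comparison of floors).** *We have $J^\star=\Phi(W^{\rm opt})$. If $\sigma_W>0$ and $W_*\ne0$, then every transform satisfies*
$$J^\star<\sigma^2+\Delta_{\rm FQ}(T)+\Delta_{\rm STE}(T).$$
*For every $\kappa\in[\sigma_X^2,c_q]$,*
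$$\Phi(W^\kappa)\le\sigma^2+c_q\inf_T\phi(W_*,T)-\|W^\kappa-W_*\|_\Sigma^2.\tag{9}$$

*Proof.* Apply Lemma A.1(a,d) with $S=\Sigma$ and let $\lambda\downarrow0$. This gives $\inf_T\phi(W,T)=N(W)$, and the first claim follows from (2).

The floor in (1) equals $J(W_{\rm s},T)$, where $\nabla L(W_{\rm s})+2\sigma_X^2W_{\rm s}P_T=0$. If $W_*\ne0$, then $W_{\rm s}\ne0$. For $\sigma_W>0$ we get $\nabla_WJ(W_{\rm s},T)=2(c_q-\sigma_X^2)W_{\rm s}P_T\ne0$, so $J(W_{\rm s},T)>J^\star$.

For $\kappa=0$, (9) is an equality. For $\kappa>0$, (8) at $W_*$ gives
$$2\|W^\kappa-W_*\|_\Sigma^2\le\kappa\big(N(W_*)-N(W^\kappa)\big)\le c_q\big(N(W_*)-N(W^\kappa)\big),$$
which rearranges to (9). ∎

**Size of the improvement.** Theorem E.8 bounds its residuals by $c_q\phi(W_*,T)$. By (9), even the uncorrected limit is at least as good as this bound for a transform chosen with knowledge of $W_*$.

A transform fixed without that knowledge can be much worse. Take $\Sigma=I$, $g=d$ and $d_{\rm out}=1$. Then ${\rm tr}P_T^{-1}=d$, so $P_T$ has an eigenvalue at least one. For a unit target along its eigenvector, $\Delta_{\rm FQ}(T)\ge c_q/(1+c_q)$, whereas $J^\star-\sigma^2=c_q/(d+c_q)$.

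### A.3 One round of training

**Lemma A.3 (Second moments for arbitrary transforms).** *For all $W$ and $T$,*
$$\mathbb E\|Y^\top\widehat X\|^2\le C\,{\rm tr}P_T,\qquad \mathbb E\|G\|^2\le C\,{\rm tr}P_T\,\big(1+\phi(W,T)\big).$$

*Proof.* Put $Z_X=\|X\Sigma^{-1/2}\|\max_{ij}|1+(\Xi_X)_{ij}|$ and $Z_W=\max_{ij}|1+(\Xi_W)_{ij}|$. The $i$th columns of $q_X(XT^{-1})$ and $q_W(WT^\top)$ have norms at most $Z_Xs_i$ and $Z_W\|Wa_i\|$. Expanding in outer products and using (5),
$$\|\widehat X\|\le Z_X\sum_is_i\|a_i\|\le Z_X\sqrt{d\,{\rm tr}P_T},\qquad \|\widehat Y\|\le Z_XZ_W\sqrt{d\,\phi(W,T)}.$$
Assumption 1 bounds $\mathbb E[Z_X^4Z_W^2]$ and $\mathbb E[Z_X^2\|Y\|^2]$. Neither depends on $W$ or $T$. ∎

Let $\mathbb E_k$ condition on the whole calibration sequence and on the training history before round $k$. Set
$$\Pi_k=\Pi_{\lambda_k}(V_k),\quad p_k=1+\|\Pi_k\|_{\rm op},\quad \omega_k=1+\|V_k\|^2,\quad \rho_k=p_k(\lambda_k+e_k^2)\,\omega_k.$$
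The schedules and Lemma A.1(a) give the deterministic bounds
$$\alpha_k\le C\lambda_k,\qquad \alpha_kp_k^2\le C,\qquad \alpha_kp_k\le Ck^{-1/2}.\tag{10}$$
For the transform $T$ of round $k$, define $Q_k=\sigma_X^2P_T+(\kappa-\sigma_X^2)P(T,S_k)\succeq0$.

**Lemma A.4 (Effect of a stale transform).** *For $(k-1)\tau\le t\le k\tau$,*
$$\mathbb E_k\|W_t-V_k\|^2\le C\alpha_k^2p_k\omega_k.\tag{11}$$
*The mean update over the round is*
$$\mathbb E_kV_{k+1}=V_k-\alpha_k\big(\nabla L(V_k)+2V_kQ_k+b_k\big),\qquad \|b_k\|^2\le C\alpha_k^2p_k^3\omega_k\le C\alpha_kp_k\omega_k.\tag{12}$$
*Every step $t$ of round $k$ satisfies*
$$|\mathbb E_kJ(W_t,T_t)-\Phi(V_k)|\le C\rho_k.\tag{13}$$

*Proof.* By Lemmas A.1 and A.3, the update direction in (4) has conditional second moment at most
$$Cp_k\big(1+\|W_t\|_{\Pi_k}^2\big)\le Cp_k\omega_k+Cp_k^2\|W_t-V_k\|^2.$$
By (10), $u_t=\mathbb E_k\|W_t-V_k\|^2$ therefore obeys $u_{t+1}\le Cu_t+C\alpha_k^2p_k\omega_k$. It starts at zero and runs for $\tau$ steps, which proves (11).

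By (2), the mean direction during the round is the affine map $W\mapsto\nabla L(W)+2WQ_k$. Its Lipschitz constant is at most $Cp_k$. Averaging it over the round and using (11) and (10) proves (12).

Finally, $J(\cdot,T)$ is quadratic. Its gradient at $V_k$ has norm at most $C\sqrt{p_k\omega_k}$, and its Hessian has norm at most $Cp_k$. Thus $\mathbb E_k|J(W_t,T)-J(V_k,T)|\le C\alpha_kp_k\omega_k\le C\rho_k$. Lemma A.1(d) gives $|J(V_k,T)-\Phi(V_k)|\le C\rho_k$, and (13) follows. ∎

### A.4 Online-transform convergence of SGD–STE

**Theorem A.5 (Online SGD–STE: limit and rates).** *The iteration (4) satisfies the following for all $K\ge1$.*

(i) *For every $\kappa\in[\sigma_X^2,c_q]$,*
$$\mathbb E\|W_K-W^\kappa\|^2\le Cr_K,\qquad |\mathbb EJ(W_K,T_K)-\Phi(W^\kappa)|\le C\sqrt{r_K}.$$

(ii) *For $\kappa=c_q$,*
$$\boxed{\frac1K\sum_{t<K}\mathbb EJ(W_t,T_t)-J^\star\le Cr_K,\qquad \mathbb EJ(W_K,T_K)-J^\star\le Cr_K\log(K+1).}$$

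(iii) *Suppose $\lambda_\infty=0$ and every block of $W^\kappa$ has rank $g$. Then $\mathbb E\|W_K-W^\kappa\|^2=O(1/K)$. For $\kappa=c_q$,*
$$\boxed{\mathbb EJ(W_K,T_K)=J^\star+O(1/K).}$$
*If $S_k=\Sigma$ for all $k$, then $\mathbb EJ(W_K,T_K)=\Phi(W^\kappa)+O(1/K)$ also for $\kappa<c_q$. The constants in (iii) may further depend on $W^\kappa$.*

*Proof. Stability.* Since $Q_k\succeq0$,
$$\langle\nabla L(V_k)+2V_kQ_k,V_k\rangle\ge\|V_k\|_\Sigma^2-\|W_*\|_\Sigma^2.$$
Expanding $\|V_{k+1}\|^2$ and using (10)–(12) gives
$$\mathbb E_k\omega_{k+1}\le\big(1-2\mu\alpha_k+C\alpha_kk^{-1/4}\big)\omega_k+C\alpha_k.$$
Beyond a deterministic index, the coefficient lies in $[0,1-\mu\alpha_k]$. Hence the expectation of $\omega_k$ given the calibration sequence is at most $C$. Assumption 2 and Lemma A.1(a) now yield
$$\mathbb E\big[(\lambda_k+e_k^2)^j\omega_k\big]\le C\lambda_k^j\quad(j=0,1,2),\qquad \mathbb E\rho_k\le C\sqrt{\lambda_k}.\tag{14}$$

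*Descent.* The mean direction in (12) equals $\nabla L(V_k)+2\kappa V_k\Pi_k+b_k'$, where $\|b_k'\|^2\le C\rho_k$ by Lemma A.1(c). Let $U$ be determined before round $k$. We have
$$\langle\nabla L(V_k),V_k-U\rangle\ge L(V_k)-L(U)+\mu\|V_k-U\|^2,$$
$$|\langle b_k',V_k-U\rangle|\le\tfrac\mu2\|V_k-U\|^2+C\rho_k.$$
Combining these with Lemma A.1(b) and (11) gives
$$\mathbb E_k\|V_{k+1}-U\|^2\le(1-\mu\alpha_k)\|V_k-U\|^2-2\alpha_k\big[\Phi_\kappa(V_k)-\Phi_\kappa(U)\big]+C\alpha_k\rho_k.\tag{15}$$
Put $D_k=\mathbb E\|V_k-W^\kappa\|^2$ and $\Delta_k=\mathbb E\Phi_\kappa(V_k)-\Phi_\kappa(W^\kappa)$. Then $\Delta_k\ge\mu D_k$ by (8), and
$$D_{k+1}\le(1-\mu\alpha_k)D_k-2\alpha_k\Delta_k+C\alpha_k\mathbb E\rho_k.\tag{16}$$

*A scalar recursion.* Suppose $z_1=1$, the sequence $kz_k$ is nondecreasing, $u_k\ge0$, and $u_1\le C$. Then
$$u_{k+1}\le(1-\mu\alpha_k)u_k+C\alpha_kz_k\ \text{ for all }k\quad\Longrightarrow\quad u_k\le C'z_k.\tag{17}$$
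Indeed, with $n=k+k_0$, the condition $\mu\gamma\ge2$ gives $n(n-1)u_{k+1}\le(n-1)(n-2)u_k+Ckz_k$. Summing yields $k^2u_{k+1}\le C+Ck^2z_k$. Now use $1/k\le z_k\le2z_{k+1}$.

*Part (i).* Let $m$ be the round containing step $K$. Then $K/\tau\le m\le2K$, so $\sqrt{\lambda_m}$ and $r_K$ agree up to constant factors. Equations (14), (16) and (17) give $D_m\le C\sqrt{\lambda_m}$, and (11) transfers this bound to $W_K$. The loss bound follows from (13), Cauchy–Schwarz, and
$$|\Phi(V)-\Phi(W^\kappa)|\le C(1+\|V\|)\|V-W^\kappa\|.$$

*Part (ii), average loss.* Divide (16) by $\alpha_k$. Since $\alpha_k^{-1}-\mu\le\alpha_{k-1}^{-1}$, the distance terms telescope:
$$\sum_{k\le m}\Delta_k\le C+C\sum_{k\le m}\sqrt{\lambda_k}\le Cm\sqrt{\lambda_m}.\tag{18}$$
With (13), (14) and Proposition A.2, this proves the first bound.

*Part (ii), last iterate.* We use the suffix argument of Shamir & Zhang (2013). For $m/2\le j\le m$, put
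$$A_j=\sum_{k=j}^m\alpha_k,\qquad \bar\Delta_j=A_j^{-1}\sum_{k=j}^m\alpha_k\Delta_k.$$
Summing (15) over $j\le k\le m$ with $U=V_j$ gives $\bar\Delta_j\le\Delta_j+C\sqrt{\lambda_m}$. For $j<m$, the identity $A_{j+1}\bar\Delta_{j+1}=A_j\bar\Delta_j-\alpha_j\Delta_j$ then implies
$$\bar\Delta_{j+1}\le\bar\Delta_j+C\sqrt{\lambda_m}\,\frac{\alpha_j}{A_{j+1}}\le\bar\Delta_j+\frac{C\sqrt{\lambda_m}}{m-j}.$$
By (18), $\bar\Delta_{\lceil m/2\rceil}\le C\sqrt{\lambda_m}$. Hence $\Delta_m=\bar\Delta_m\le C\sqrt{\lambda_m}\log(m+1)$, and (13) completes (ii).

*Part (iii), distance.* Now $\lambda_k=1/k$. Choose a closed ball $\mathcal B$ of positive radius around $W^\kappa$ on which all blocks have rank $g$. By (6), $(V,\lambda)\mapsto\Pi_\lambda(V)$ extends smoothly to $\mathcal B\times[0,1]$. On $\mathcal B$, the function $N$ is smooth, with $\nabla N(V)=2V\Pi_0(V)$.

If $V_k\in\mathcal B$, then $p_k\le C$. Otherwise $p_k\le C\sqrt k$ and $\omega_k\le C\|V_k-W^\kappa\|^2$. In both cases,
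$$\rho_k\le C(\lambda_k+e_k^2)\big(\omega_k+\sqrt{k\omega_k}\,\|V_k-W^\kappa\|\big).$$
Cauchy–Schwarz and (14) give $\mathbb E\rho_k\le C/k+C\sqrt{D_k/k}$. Substitute this into (16), and use $C\sqrt{D_k/k}\le2\mu D_k+C'/k\le2\Delta_k+C'/k$. Then (17) with $z_k=1/k$ yields
$$D_k\le C/k,\qquad \mathbb E\rho_k\le C/k.\tag{19}$$

*Part (iii), loss.* The function $\Phi$ is smooth on $\mathcal B$ and grows at most quadratically. So, for all $V$,
$$|\Phi(V)-\Phi(W^\kappa)-\langle\nabla\Phi(W^\kappa),V-W^\kappa\rangle|\le C\|V-W^\kappa\|^2.\tag{20}$$
For $\kappa=c_q$ the linear term vanishes, and (13) and (19) finish the proof.

For general $\kappa$ and $S_k=\Sigma$, we have $Q_k=\kappa\Pi_k$. Let $\mathcal H=\nabla^2\Phi_\kappa(W^\kappa)\succeq2\mu I$. We claim that
$$\|\nabla L(V_k)+2\kappa V_k\Pi_k+b_k-\mathcal H(V_k-W^\kappa)\|\le C/k+C\|V_k-W^\kappa\|^2.$$
On $\mathcal B$, this follows from Taylor's theorem, $\nabla\Phi_\kappa(W^\kappa)=0$, and the bound $\|b_k\|\le C/k$ from (12). Off $\mathcal B$, Lemma A.1(a), (10) and (12) bound each term by $C\omega_k\le C\|V_k-W^\kappa\|^2$.

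Thus $u_k=\|\mathbb EV_k-W^\kappa\|$ obeys $u_{k+1}\le(1-\mu\alpha_k)u_k+C\alpha_k/k$ once $\alpha_k\|\mathcal H\|_{\rm op}\le1$. Enlarging $C$ covers the earlier rounds. By (17), $u_k\le C/k$, which controls the expected linear term in (20). ∎

**Where the rate comes from.** Damping, staleness, calibration and gradient noise all enter through $\rho_k$, which has order $p_k\lambda_k$ in expectation. Near a full-rank limit, $p_k$ is bounded, and the rate of (1) holds with a learned transform. Near a rank-deficient limit, $p_k$ can have order $\lambda_k^{-1/2}$, which produces the rate $r_K$.

### A.5 Exporting the joint optimum

During training, accumulate the matrix
$$F=\frac1K\sum_{t<K}Y_t^\top\widehat X_t.$$
Let $S=S_m$ and $e=e_m$, where round $m$ contains step $K$. Let $N_S$ denote $N$ with $S$ in place of $\Sigma$. Export
$$W^{\rm out}=\arg\min_W\big\{\|W\|_S^2-2\langle F,W\rangle+c_qN_S(W)\big\},\qquad T^{\rm out}={\rm WUSH}_{K^{-2}}(W^{\rm out},S).\tag{21}$$
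This problem is strongly convex and uses no further samples.

**Theorem A.6 (Exported risk).** *For every $\kappa\in[\sigma_X^2,c_q]$, and with no rank condition,*
$$\boxed{\mathbb EJ(W^{\rm out},T^{\rm out})-J^\star\le\frac{C}{Kr_K}.}$$
*In particular, every fixed $\lambda_\infty>0$ gives $J^\star+O(1/K)$.*

*Proof. Estimation.* Each $Y_t^\top\widehat X_t$ has conditional mean $W_*\Sigma$. By Lemmas A.1 and A.3, its second moment is at most $C/r_K$. Martingale differences are orthogonal, so $\zeta=\|F-W_*\Sigma\|$ satisfies $\mathbb E\zeta^2\le C/(Kr_K)$. Comparison with $W=0$ in (21) gives $\|W^{\rm out}\|\le C(1+\zeta)$.

*Perturbation of the penalty.* Write $|A|=(A^\top A)^{1/2}$. Within one block, let $S(u)=\Sigma+u(S-\Sigma)$. By (6), for $M\succ0$,
$$\frac{d}{du}{\rm tr}\big(M^{1/2}S(u)M^{1/2}\big)^{1/2}=\frac12\big\langle\Gamma(S(u))^{-1},S-\Sigma\big\rangle.$$
Integrating and letting $M\to W^\top W$ gives
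$$\|WS^{1/2}\|_*-\|W\Sigma^{1/2}\|_*=\frac12\int_0^1\big\langle S(u)^{-1/2}\,|WS(u)^{1/2}|\,S(u)^{-1/2},\,S-\Sigma\big\rangle\,du.$$
Araki & Yamagami (1981) proved that $\|\,|A|-|A'|\,\|\le\sqrt2\,\|A-A'\|$ in Frobenius norm. Rectangular matrices are covered by padding with zeros. The displayed difference is therefore $Ce$-Lipschitz in $W$, and it vanishes at $W=0$. Factoring the difference of squares and summing over blocks yields
$$|(N_S-N)(W)-(N_S-N)(U)|\le Ce\,(\|W\|+\|U\|)\,\|W-U\|.$$
The same bound holds for $\|\cdot\|_S^2-\|\cdot\|_\Sigma^2$.

*Conversion to loss.* Since $e\le C$, optimality of $W^{\rm out}$ in (21) gives
$$\Phi(W^{\rm out})-J^\star\le C(\zeta+e)\|W^{\rm out}-W^{\rm opt}\|.$$
With (8), this implies $\Phi(W^{\rm out})-J^\star\le C(\zeta^2+e^2)$. By Lemma A.1(a,d),
$$J(W^{\rm out},T^{\rm out})-\Phi(W^{\rm out})\le C(K^{-1}+e^2)(1+\zeta)^2\le C(K^{-1}+e^2+\zeta^2).$$
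Take expectations, and use $\mathbb Ee^2\le C/K$ and $r_K\le1$. ∎

**Combining the two guarantees.** For the $O(1/K)$ export bound alone, any well-conditioned training transform would suffice. The online rule also keeps the training loss small. With $\kappa=c_q$ and $\lambda_\infty=r^2\in[1/K,1]$, a single run has average training excess $O(r)$ and exported excess $O(1/(Kr))$.

### A.6 Lower bound for all learners

Fix $d=g\ge2$, $d_{\rm out}=1$, and batch size one. Let $x$ be uniform on $\{\pm1\}^d$, and let
$$y=x_1+\theta x_2+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),\qquad |\theta|\le1,$$
with $\varepsilon$ independent of $x$. The entries of $\Xi_X$ are $\mathcal N(0,\sigma_X^2)$ with $\sigma_X>0$, and $\sigma_W$ is arbitrary.

A *learner* knows everything except $\theta$. At step $t$ it chooses $(W_t,T_t)$ from its history and its own randomness. It then observes $q_X(X_tT_t^{-1})$ and $Y_t$. After $K$ steps it returns $(W^{\rm out},T^{\rm out})$. Define
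$$\mathcal E_{\rm train}=\sup_\theta\frac1K\sum_{t<K}\mathbb E_\theta\big[J(W_t,T_t)-J^\star\big],\qquad \mathcal E_{\rm out}=\sup_\theta\mathbb E_\theta\big[J(W^{\rm out},T^{\rm out})-J^\star\big].$$
The method (4), (21) with $S_k=\Sigma=I$ is such a learner. The constants in Theorems A.5(ii) and A.6 are uniform in $\theta$.

**Theorem A.7 (Optimality of the trade-off).** *There is $c_0>0$, depending only on $d,\sigma_X,\sigma_W$, such that every learner and every $K\ge1$ satisfy*
$$\boxed{\mathcal E_{\rm train}\ge\frac{c_0}{\sqrt K},\qquad \mathcal E_{\rm out}\ge\frac{c_0}{K\min\{1,\mathcal E_{\rm train}\}}.}$$

*Proof. Cost of a transform.* Rescaling the columns $f_i$ of $T^{-1}$ changes neither $P_T$ nor the information observed. So take $\|f_i\|=1$, which gives $P_T^{-1}=\sum_if_if_i^\top$. Writing $f_{ij}$ for the $j$th coordinate of $f_i$, define
$$\delta(T)=\sum_i\sum_{j\ge2}f_{ij}^2=d-(P_T^{-1})_{11}.$$
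Here $N(W)=\|W\|^2/d$, so $W^{\rm opt}=\frac{d}{d+c_q}(1,\theta,0,\dots,0)$. At $\theta=0$, $J^\star=1+c_q/(d+c_q)$.

Let $w$ be the first entry of $W$. Cauchy–Schwarz gives $\phi(W,T)\ge w^2/(d-\delta(T))$. Minimizing over $w$ shows that, at $\theta=0$,
$$J(W,T)-J^\star\ge\frac{c_q}{d-\delta(T)+c_q}-\frac{c_q}{d+c_q}\ge\frac{c_q\,\delta(T)}{(d+c_q)^2}.\tag{22}$$

*Information about the second coordinate.* Fix $T$. Let $q$ be the quantized activation, and let $x_{-2}$ collect all coordinates except $x_2$. Put $h=\mathbb E[x_2\mid x_{-2},q]$. We claim that
$$\mathbb Eh^2\le C\delta(T).\tag{23}$$
Since $h^2\le1$, we may assume $\delta(T)\le1/(16d)$. Then $|f_{i1}|\ge3/4$ and $|\sum_{j\ge2}f_{ij}x_j|\le1/4$.

Fix $x_{-2}$, and let $u_i^\pm=f_i^\top x$ at $x_2=\pm1$. These two numbers have the same sign and have magnitudes in $[1/2,5/4]$. Their ratio $\varrho_i=u_i^+/u_i^-$ therefore lies in $[2/5,5/2]$, and $|\varrho_i-1|\le4|f_{i2}|$.

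Given $x_2=\pm1$, the vector $q$ has the density $\pi_\pm$ of $\bigotimes_i\mathcal N\big(u_i^\pm,\sigma_X^2(u_i^\pm)^2\big)$. Hence
$$\mathbb E[h^2\mid x_{-2}]=\int\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\int\big(\sqrt{\pi_+}-\sqrt{\pi_-}\big)^2\le{\rm KL}(\pi_+\|\pi_-).$$
The Gaussian formula gives
$${\rm KL}(\pi_+\|\pi_-)=\sum_i\Big[\frac{(\varrho_i-1)^2}{2\sigma_X^2}+\frac{\varrho_i^2-1-\log\varrho_i^2}{2}\Big]\le C\sum_if_{i2}^2,$$
which proves (23).

*Information about $\theta$.* Reveal $x_{-2}$ as well, which can only increase the divergence. The law of $(x_{-2},q)$ does not depend on $\theta$. Given this pair, $v=y-x_1$ has density
$$\exp(-\theta^2/2)\cosh(\theta v)\big(1+h\tanh(\theta v)\big)$$
relative to its law $\mathcal N(0,1)$ at $\theta=0$. By symmetry of that law, the conditional divergence from parameter $0$ to parameter $\theta$ is
$$\frac{\theta^2}2-\mathbb E\log\cosh(\theta v)-\frac12\mathbb E\log\big(1-h^2\tanh^2(\theta v)\big).$$
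We have $u^2/2-u^4/12\le\log\cosh u\le u^2/2$ for all real $u$. So the first two terms sum to at most $\theta^4/4$. By convexity in $h^2$, the last term is at most $h^2\,\mathbb E\log\cosh(\theta v)\le h^2\theta^2/2$.

Put $z=\min\{1,\mathcal E_{\rm train}\}$. By (22) and $\delta\le d$, we have $\sum_{t<K}\mathbb E_{\theta=0}\,\delta(T_t)\le CKz$. The chain rule and (23) now bound the divergence between the laws of the full histories:
$${\rm KL}(\mathbb P_0\|\mathbb P_\theta)\le K\theta^4/4+CKz\theta^2.$$

*Two-point comparison.* Choose $\theta^2=c_1/(Kz+\sqrt K)$, with $c_1\le1$ small enough that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The two optimal weight vectors are at distance $d|\theta|/(d+c_q)$. So, under one of the two parameters, any estimator misses the optimum by at least half this distance with probability at least $1/4$. By (5) and (8), $J(W,T)-J^\star\ge\|W-W^{\rm opt}\|^2$. Apply this to $W^{\rm out}$ and to a uniformly chosen training iterate. For some $c_2\in(0,1]$, we get
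$$\min\{z,\mathcal E_{\rm out}\}\ge\frac{c_2}{Kz+\sqrt K}.$$
The bound on $z$ implies $z\ge c_2/(2\sqrt K)$. Hence $Kz+\sqrt K\le(1+2/c_2)Kz$, and the bound on $\mathcal E_{\rm out}$ follows. ∎

**Why the two goals conflict.** A nearly optimal transform spends almost all of its precision on the input direction that the model uses. The quantized activations then carry little information about whether that direction is correct. Equations (22) and (23) show that, on this family, such information must be paid for in training loss.
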